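\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{{\sf TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}

\title{Reducing Huber's $\epsilon$-Contamination Model to Its Infinite-Sample Limit at the Metric Entropy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the data be drawn from $(1-\eps)P_\theta+\eps Q$, where $Q$ is arbitrary and the model $\{P_\theta\}$ is totally bounded in total variation. We construct an estimator that, with high probability, is itself an $\eps$-contamination of a distribution close to $P_\theta$. Here $\eps$ is the true, unknown proportion and may be anywhere in $[0,1)$. The distance to $P_\theta$ is bounded by a metric entropy rate for $(1-\eps)n$ observations, with no term of order $\eps$. As a consequence, the minimax risk for any bounded loss lies between two values of a multi-point modulus of continuity, whose arguments differ by this rate, up to an exponentially small remainder. The two values need not match when $\eps$ is below the entropy rate. We also treat local entropy, which costs a logarithm, and outliers chosen after the clean data are seen, which cost a factor $1/(1-\eps)$ in sample size. Both costs are necessary in the worst case. Applications include exact minimax asymptotics in density estimation, regression with a majority of outliers, and the minimax rate in the white noise model when some observations are trusted.
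\end{abstract}

\section{Introduction}

Huber's $\eps$-contamination model \cite{huber} assumes that $X_1,\dots,X_n$ are i.i.d.\ from
\begin{equation}\label{eq:huber}
(1-\eps)P_\theta+\eps Q,\qquad \theta\in\Theta,
\end{equation}
with $Q$ arbitrary. Let $\cM(\delta)$ be the $\delta$-covering number of the model in total variation. Chen, Gao and Ren \cite{cgr16}, building on \cite{yatracos,dl}, showed that a tournament of Scheff\'e tests estimates $P_\theta$ in total variation at the rate
\begin{equation}\label{eq:cgr}
\inf_{\delta>0}\Big\{\delta+\sqrt{\log\cM(\delta)/n}\Big\}\vee\eps .
\end{equation}
The first term is the price of sampling, and the second is the two-point modulus of continuity of \cite{cgr18}. They left open a general treatment of losses that are not equivalent to total variation.

A bound such as (\ref{eq:cgr}) cannot settle a general decision problem, even for very large $n$. It places $\theta$ in a ball of radius of order $\eps$. A statistician who knew the sampling distribution $P$ would know more, namely that $(1-\eps)P_\theta\le P$. The set of such $\theta$ can be much thinner than a ball. Its shape determines exact constants, the length of a list that contains a good estimate, and the value of a few trusted observations. When $\eps\ge1/2$ the ball carries no information, whereas this set often does. But $P$ cannot be estimated in total variation, because $Q$ is arbitrary.

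We show that $P$ has a substitute that can be computed from the data. There is an estimator $\hat P$, depending on neither $\eps$ nor the loss, such that with high probability
\begin{equation}\label{eq:main}
\hat P=(1-\eps)P'+\eps Q'\quad\text{for some }P',Q'\text{ with}\quad \TV(P',P_\theta)\lesssim\delta_n(\eps),
\end{equation}
where, with $\alpha=1-\eps$,
\begin{equation}\label{eq:rate}
\delta_n(\eps)=\inf_{0<\delta\le1/2}\left\{\delta+\sqrt{\frac{1}{\alpha n}\log\frac{\cM(\delta)\log(e/\alpha)}{\delta}}\right\}.
\end{equation}
If $\eps\le1/2$ and $\log(1/\delta)\lesssim\log\cM(\delta)$, this is the first term of (\ref{eq:cgr}) alone. Thus the clean component is learned at the entropy rate of the uncontaminated problem, although we cannot tell which part of $\hat P$ it is. Any decision problem with a bounded loss can then be solved by acting as if $\hat P$ were the sampling distribution and the model were accurate to within $C\delta_n(\eps)$. No constant factor is lost in $\eps$ or in the risk.

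We prove two further versions of (\ref{eq:main}) and show that their rates cannot be improved in general. For models of local dimension $D$ and $\eps\le1/3$, the worst-case error has order $\{D\log(2+\eps\sqrt{n/D})/n\}^{1/2}$. If the outliers are chosen after the clean data are seen, a multi-way form of the Scheff\'e tournament still attains the entropy rate for $\eps\le1/2$. As $\eps\to1$, the effective sample size then falls from $\alpha n$ to $\alpha^2n$.

Several earlier works are close to ours. Horowitz and Manski \cite{hm} studied the set of parameters compatible with $P$. Bousquet, Kane and Moran \cite{bkm} and Bousquet et al.\ \cite{bbekm} constructed, for a finite model, an estimator whose total variation distance to each member is nearly as small as that of the truth. This is the case $\eps=0$ of the inequality in Theorem \ref{thm:main}, and it does not give (\ref{eq:main}) when $\eps>0$. Chen and Rakhlin \cite{cr} bounded minimax risks against sequential adversaries, including Huber's, by a decision-estimation coefficient at two Hellinger radii, $n^{-1/2}$ and $(\log|\Theta|/n)^{1/2}$ up to logarithms. Theorem \ref{thm:decision} has a similar form, but their procedure is built for a given loss and a given $\eps$. Our estimator for i.i.d.\ data uses defensive forecasting \cite{vts} against a family of convex sets. Appel and Kosoy \cite{ak} have a closely related online estimator, and we claim no novelty for this mechanism. Sequential arguments do not cover outliers that depend on the whole clean sample, and the general reduction of \cite{blmt} for such outliers loses a polynomial in the sample size. Theorem \ref{thm:insert} therefore needs a different proof.

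Section \ref{sec:clean} states the three versions of (\ref{eq:main}) and the lower bounds. Section \ref{sec:decision} derives the decision theory, and Section \ref{sec:app} applies it to the models considered in \cite{cgr16}. Section \ref{sec:disc} discusses its limits. The proofs are in Section \ref{sec:proofs}.

Throughout, $\alpha=1-\eps$, the model is totally bounded in total variation, and covers have their centers in the model. We write $Pf=\int f\,dP$ and $x_+=x\vee0$. The empirical measure is $P_n$, and lower-case letters denote densities. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

\section{Learning the Clean Component}\label{sec:clean}

For probability measures $P_0$ and $P$, consider the hockey-stick divergence
$$d_\eps(P_0,P)=\sup_A\{P_0(A)-P(A)/\alpha\}=\int(p_0-p/\alpha)_+ .$$
By Lemma \ref{lem:basic}, it is the smallest value of $\TV(P',P_0)$ over all decompositions $P=(1-\eps)P'+\eps Q'$. In particular $d_0=\TV$, and $P$ has the form (\ref{eq:huber}) exactly when $d_\eps(P_\theta,P)=0$.

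\begin{thm}\label{thm:main}
There is an estimator $\hat P$, depending only on the model and $n$, with the following property. Let $X_1,\dots,X_n$ be i.i.d.\ from any distribution $P$, and let $u\ge1$. With probability at least $1-e^{-u}$, simultaneously for all $\theta\in\Theta$ and $\eps\in[0,1)$,
$$d_\eps(P_\theta,\hat P)\le d_\eps(P_\theta,P)+C\Big(\delta_n(\eps)+\sqrt{\frac{u}{\alpha n}}\Big).$$
\end{thm}

Under (\ref{eq:huber}) the first term on the right vanishes, which gives (\ref{eq:main}). Since $\TV(\hat P,P_\theta)\le\eps+d_\eps(P_\theta,\hat P)$, we also obtain a bound of the type (\ref{eq:cgr}) with coefficient one on $\eps$.

\begin{remark}
The estimator has to leave the model. If $P_\theta$ is uniform on $[\theta,\theta+1]$ for $\theta\in[0,1]$, then $d_\eps(P_\theta,P_{\theta'})=|\theta-\theta'|$ for every $\eps$. No estimator of $\theta$ makes this smaller than order $\eps$ under (\ref{eq:huber}).
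\end{remark}

Next we localize the entropy. Say that the model has \emph{local dimension at most} $D\ge1$ if, for every $\delta>0$, it has a $\delta$-cover in which at most $(l+1)^D$ points lie within distance $l\delta$ of any given point of the cover, for all integers $l\ge1$.

\begin{thm}\label{thm:local}
If the local dimension is at most $D$, there is an estimator $\hat P$, not depending on $\eps$ or $u$, such that under (\ref{eq:huber}) with $\eps\le1/2$ and for every $u\ge1$,
$$d_\eps(P_\theta,\hat P)\le C\sqrt{\frac{D\log(2+\eps\sqrt{n/D})+u}{n}}$$
with probability at least $1-e^{-u}$.
\end{thm}

In the \emph{insertion model}, $\alpha n$ is an integer and $\alpha n$ points are drawn i.i.d.\ from $P_\theta$. An adversary sees them, adds $\eps n$ arbitrary points, and presents all $n$ points in any order.

\begin{thm}\label{thm:insert}
Given $\delta\in(0,1/2]$ and $u\ge1$, there is an estimator $\tilde P$, not depending on $\eps$, such that in the insertion model, for every $\eps<1$,
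$$d_\eps(P_\theta,\tilde P)\le\frac C\alpha\left(\delta+\sqrt{\frac{\log(\cM(\delta)/\delta)+u}{n}}\right)$$
with probability at least $1-e^{-u}$.
\end{thm}

The estimator $\tilde P$ tests each candidate on the sets where its density exceeds those of $K$ competitors, for all $K$ up to the reciprocal of the target accuracy. The complexity of these sets grows linearly in $K$. Their relevant probability falls like $1/K$, and the two effects cancel.

The next theorem shows that the logarithm in Theorem \ref{thm:local}, and the powers of $\alpha$ in Theorems \ref{thm:main} and \ref{thm:insert}, are needed even when $\eps$ is known.

\begin{thm}\label{thm:lower}
Let $\mathcal R=\inf_{\hat P}\sup\E\,d_\eps(P_\theta,\hat P)$, with the supremum over $\theta$ and the contamination.
\begin{itemize}
\item[(a)] If $8\le D\le n$ and $\eps\le1/3$, some model of local dimension at most $D$ has $\mathcal R\ge c\{D\log(2+\eps\sqrt{n/D})/n\}^{1/2}$ under (\ref{eq:huber}).
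\item[(b)] If $1/\alpha$ and $d\le\alpha n$ are positive integers, some model with $2^d/\alpha$ members has $\mathcal R\ge c\sqrt{d/(\alpha n)}$ under (\ref{eq:huber}).
\item[(c)] If $0<\alpha\le1/4$ and $C\log n\le\log M\le\alpha^2n$, some model with at most $M$ members has $\mathcal R\ge c\sqrt{\log M/(\alpha^2n)}$ in the insertion model.
\end{itemize}
\end{thm}

\section{Reduction of Decision Problems}\label{sec:decision}

Let $L(\theta,a)\in[0,\bar L]$ be a loss, measurable in the action $a$. We assume no metric or convex structure. Define
$$R_n(\eps,b)=\inf_{\hat a}\ \sup\big\{\E_PL(\theta,\hat a):\ \theta\in\Theta,\ d_\eps(P_\theta,P)\le b\big\},$$
where $\hat a$ ranges over randomized rules based on $n$ i.i.d.\ draws from $P$. Then $R_n(\eps,0)$ is the minimax risk under (\ref{eq:huber}). A positive $b$ allows the clean distribution to be at distance $b$ from $P_\theta$.

For $S\subset\Theta$ let $v(S)=\inf_\nu\sup_{\theta\in S}\int L(\theta,a)\,\nu(da)$ be the minimax risk over $S$ without data, with $v(\emptyset)=0$. Put
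$$S_{\eps,b}(P)=\{\theta:d_\eps(P_\theta,P)\le b\},\qquad V(\eps,b)=\sup_Pv\big(S_{\eps,b}(P)\big).$$
This is the minimax risk of a statistician who knows $P$. A finite set $F$ lies in some $S_{\eps,0}(P)$ if and only if
$$\int\max_{\theta\in F}p_\theta\le\frac1{1-\eps}.$$
For two points this reads $\TV\le\eps/(1-\eps)$, which is the constraint in the modulus of \cite{cgr18}. So $V$ is a multi-point modulus of continuity.

\begin{thm}\label{thm:decision}
For every bounded loss, $\eps\in[0,1)$, $b\ge0$ and $u\ge1$,
$$V(\eps,b)\le R_n(\eps,b)\le V\Big(\eps,\ b+C\delta_n(\eps)+C\sqrt{\frac u{\alpha n}}\Big)+\bar Le^{-u}.$$
The upper bound is achieved, to arbitrary precision, by rules that use the data only through the estimator of Theorem \ref{thm:main}. Moreover, $R_n(\eps,0)\ge V(\eps,b)-\alpha nb\bar L$.
\end{thm}

For $b=0$ the same proof gives upper bounds with the errors of Theorems \ref{thm:local} and \ref{thm:insert}, in their respective settings.

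\section{Applications}\label{sec:app}

Write $\rho_k=k^{-\beta/(2\beta+1)}$. For H\"older classes, constants may depend on the smoothness $\beta$ and the radius.

\subsection{Density Estimation}

Let $\Theta$ be a H\"older ball of densities on $[0,1]$ with more than one element. It is convex and bounded in $L_2$, and $\log\cM(\delta)\lesssim\delta^{-1/\beta}$. The loss $\|\hat f-f\|_2^2$ is not equivalent to squared total variation. Above the entropy rate, its minimax risk is given by a deterministic extremal problem, including the constant.

\begin{corollary}\label{cor:density}
If $\eps_n\le1/2$ and $\eps_n/\rho_n\to\infty$, then $R_n(\eps_n,0)/V(\eps_n,0)\to1$ for the squared $L_2$ loss.
\end{corollary}

\subsection{Sparse and Low-Rank Regression with a Majority of Outliers}

When $\eps\ge1/2$ one asks for a short list that contains a good estimate \cite{csv}. Such a list is available in any totally bounded model, essentially as soon as the number of clean observations exceeds the entropy.

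\begin{corollary}\label{cor:list}
Assume (\ref{eq:huber}), $u\ge1$ and $\alpha n\ge C\{\log\cM(c)+\log\log(e/\alpha)+u\}$. There is a data-dependent list of at most $2/\alpha$ parameters that, with probability at least $1-e^{-u}$, contains some $\hat\theta$ with $1-\TV(P_{\hat\theta},P_\theta)\ge\alpha/4$.

If $P_\theta$ is the law of $(X,y)$ with $X\sim N(0,\Sigma)$ and $y\mid X\sim N(X^T\theta,\sigma^2)$, this $\hat\theta$ satisfies $\|\Sigma^{1/2}(\hat\theta-\theta)\|\le6\sigma/\alpha$.
\end{corollary}

Let $B\ge2\vee\alpha^{-1}$. For $s$-sparse $\theta\in\mathbb R^p$ with $\|\Sigma^{1/2}\theta\|\le B\sigma$, a volume bound on each support gives $\log\cM(c)\lesssim s\log(epB/s)$. Hence $n\gtrsim\alpha^{-1}s\log(epB/s)$ observations suffice. For trace regression with $\Sigma=I$, rank at most $r$ and Frobenius norm at most $B\sigma$, the covering bound of \cite[Lemma 3.1]{cp} shows that $n\gtrsim\alpha^{-1}r(p_1+p_2)\log B$ suffice. In unstructured regression, the error $\sigma/\alpha$ was obtained up to a logarithm in \cite{dkpps}, with a sample size polynomial in $p/\alpha$.

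\subsection{White Noise with Trusted Observations}

Let $P_f$ be the law of $dY_t=f(t)dt+dW_t$ on $[0,1]$. As in \cite[Section 5]{cgr16}, assume that $f=\sum_{l\ge0}\sum_{k<2^l}f_{lk}\psi_{lk}$ for orthonormal wavelets $\psi_{lk}$, with $|f_{lk}|\le B2^{-l(\beta+1/2)}$. We observe $n$ contaminated copies and, independently, $m$ copies that are known to be clean. This is a decision problem in the sense of Section \ref{sec:decision}, in which an action is an estimator based on the $m$ clean copies.

\begin{corollary}\label{cor:trusted}
For $1\le m\le n$ and $0<\eps\le1/2$,
$$\inf_{\hat f}\sup_{f,Q}\E\|\hat f-f\|_2\asymp\rho_n\vee\Big(\rho_m\wedge\frac{\eps}{\sqrt\ell}\Big),\qquad \ell=1+\min\big\{\eps\sqrt m,\ (\log(\eps/\rho_n))_+\big\}.$$
\end{corollary}

Used separately, the two samples give the rates $\rho_n\vee\eps$ and $\rho_m$. If $\rho_n\vee m^{-1/2}\ll\eps\le\rho_m$, their combination is better than either. The reason is that $S_{\eps,b}(P)$ has small entropy. A related trade-off between list size and accuracy for Gaussian means appears in \cite{cckl}. The logarithm in $\ell$ comes from taking $b\asymp\delta_n(\eps)$, so the enlargement of $b$ in Theorem \ref{thm:decision} has a real effect on the minimax rate.

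\section{Discussion}\label{sec:disc}

Theorem \ref{thm:decision} determines the minimax risk when $V(\eps,\cdot)$ changes little over an interval of length $\delta_n(\eps)$. It does not determine every minimax rate. Under the supremum loss of \cite[Section 5]{cgr16}, for example, the upper bound is not sharp when $\eps\ll\rho_n$. A smaller entropy, adapted to the loss, is relevant there. Lemma \ref{lem:online} allows nonuniform weights and may be useful for such refinements.

Theorem \ref{thm:insert} lets the adversary add observations but not delete them. With deletions the natural target is $\TV(\tilde P,P_\theta)\le\eps+C\delta_n(0)$. Our proof loses a constant factor in the divergence, which is harmless when its target value is zero but not when it is $\eps$. We leave this case open.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Upper Bounds in Section \ref{sec:clean}}

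\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $d_\eps(P_0,P)\le b$ if and only if $P=\alpha P'+\eps Q'$ with $\TV(P',P_0)\le b$.
\item[(ii)] $|d_\eps(P_0,P)-d_\eps(P_1,P)|\le\TV(P_0,P_1)$.
\item[(iii)] If $\eps'\ge\eps$ and $\alpha'=1-\eps'$, then $d_{\eps'}\le d_\eps\le d_{\eps'}+1-\alpha'/\alpha$.
\item[(iv)] If $d_\eps(P_i,P)\le b$ for $i\le K$, then $\int\max_ip_i\le1/\alpha+Kb$. If $\int\max_ip_i\le1/\alpha$, then some $P$ has $d_\eps(P_i,P)=0$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), sufficiency is immediate. For necessity, $p_0\wedge(p/\alpha)$ has integral $1-d_\eps(P_0,P)$ and $p/\alpha$ has integral at least one. Take a probability density $p'$ between them. Part (ii) follows from the definition. For (iii), write
$$P_0(A)-P(A)/\alpha=(\alpha'/\alpha)\{P_0(A)-P(A)/\alpha'\}+(1-\alpha'/\alpha)P_0(A).$$
For (iv), use $\max_ip_i\le p/\alpha+\sum_i(p_i-p/\alpha)_+$, and conversely take $p\propto\max_ip_i$.
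\end{proof}

Each construction below involves finitely many distributions $P_i$, so we may work on a finite sample space. Indeed, let $\mu$ be their average. Rounding the bounded densities $dP_i/d\mu$ gives a finite partition into cells $E$ of positive $\mu$-measure such that each $P_i$ is within $1/n$ of $\sum_EP_i(E)\mu(\cdot\mid E)$. Recording only the cell of each observation does not increase $d_\eps$ or $\TV$. An estimate $q$ on the cells is returned as $\sum_Eq(E)\mu(\cdot\mid E)$, which increases $d_\eps(P_i,\cdot)$ by at most $1/n$. The resulting estimators take finitely many values.

\begin{lemma}\label{lem:online}
Take finitely many triples $(P_i,\eps_i,b_i)$ with $b_i\ge0$, and weights $w_i>0$ with $\sum_iw_i\le1$. Put $\alpha_i=1-\eps_i$. There is an estimator $\hat P$ such that for i.i.d.\ data from any $P$ and any $u\ge1$, with probability at least $1-e^{-u}$, every $i$ with $d_{\eps_i}(P_i,P)\le b_i$ satisfies
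$$d_{\eps_i}(P_i,\hat P)\le b_i+5\sqrt{\frac{\log(1/w_i)+u}{\alpha_in}} .$$
\end{lemma}

\begin{proof}
Work on a finite space. Let $\mathcal C_i=\{R:d_{\eps_i}(P_i,R)\le b_i\}$, which is compact and contains $P_i$. For functions $h$ with values in $[0,1/2]$ and probability vectors $q$, put
$$c_i(h)=\min_{R\in\mathcal C_i}R(h-2h^2),\qquad \Gamma_i(q)=\max_h\{c_i(h)-qh\}\ge0.$$
Then $c_i$ is concave and continuous, and $\Gamma_i$ is convex.

Start with $W_{i,0}=w_i$. At time $t$, the function $\sum_iW_{i,t-1}\{c_i(h_i)-qh_i\}$ is concave in $(h_i)$ and linear in $q$. Choose a saddle point $((h_{i,t}),q_t)$. Each $h_{i,t}$ attains $\Gamma_i(q_t)$. Comparing $q_t$ with point masses shows that $\sum_iW_{i,t-1}\{h_{i,t}(x)-q_th_{i,t}\}\le0$ for every $x$. Set
$$W_{i,t}=W_{i,t-1}\{1+h_{i,t}(X_t)-q_th_{i,t}\}.$$
These numbers are positive and their sum does not increase, so $W_{i,n}\le1$. The estimator is $\bar q=n^{-1}\sum_tq_t$.

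Suppose $P\in\mathcal C_i$. Write $h=h_{i,t}$ and $z=q_th\le1/2$. Since $\Gamma_i\ge0$ we have $z\le c_i(h)\le Ph$, so $z^2\le Ph^2$. Also $1+h-z\ge(1+h)(1-z)$. Therefore
$$P\frac1{1+h-z}\le(1-Ph+Ph^2)\,e^{z+z^2}\le e^{-P(h-2h^2)+z}\le e^{-\Gamma_i(q_t)}.$$
Thus $W_{i,t}^{-1}\exp\{\sum_{s\le t}\Gamma_i(q_s)\}$ is a supermartingale. By convexity and $W_{i,n}\le1$, we get $\E e^{n\Gamma_i(\bar q)}\le1/w_i$. Markov's inequality and a union bound show that, with probability at least $1-e^{-u}$, all such $i$ satisfy
$$\Gamma_i(\bar q)\le\gamma_i:=\{2\log(1/w_i)+u\}/n.$$

Take $h=\eta\mathbb I_A$ with $0<\eta\le1/2$. Since $c_i(h)\ge\eta(1-2\eta)\alpha_i\{P_i(A)-b_i\}$,
$$P_i(A)-\bar q(A)/\alpha_i\le b_i+2\eta+\gamma_i/(\alpha_i\eta).$$
The choice $\eta=\sqrt{\gamma_i/(2\alpha_i)}$ gives $d_{\eps_i}(P_i,\bar q)\le b_i+\sqrt{8\gamma_i/\alpha_i}$. This bound is trivial if that $\eta$ exceeds $1/2$. Adding the discretization error $1/n$ proves the lemma.
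\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $\delta=2^{-l}$ with $1\le l\le1+\log_2n$, take a minimal $\delta$-cover $\{P_j\}$. Form all triples $(P_j,\eps_k,b)$ with $1-\eps_k=(1-\delta)^k\ge1/(2n)$, $k\ge0$, and $b\in\{0,\delta,\dots,1\}$. Give such a triple the weight
$$w=\frac{\delta}{\cM(\delta)(k+1)(k+2)(1+1/\delta)} .$$
The weights sum to at most one. Apply Lemma \ref{lem:online} and work on its event.

Fix $\theta$, $\eps$ and one of these $\delta$. We may assume $\alpha\ge1/n$, since otherwise the claim is trivial. Choose $P_j$ within $\delta$ of $P_\theta$, and $k$ with $(1-\delta)\alpha<1-\eps_k\le\alpha$. Let $b$ be the smallest grid value that is at least $d_{\eps_k}(P_j,P)$. By Lemma \ref{lem:basic},
$$b\le d_\eps(P_\theta,P)+2\delta,\qquad d_\eps(P_\theta,\hat P)\le d_{\eps_k}(P_j,\hat P)+2\delta.$$
Since $k\le1+\delta^{-1}\log(1/\alpha)$, we have $\log(1/w)\lesssim\log\{\cM(\delta)\log(e/\alpha)/\delta\}$. This proves the bound with the infimum in (\ref{eq:rate}) restricted to our values of $\delta$. Any other $\delta\le1/2$ can be rounded up to one of them that is at most $2\delta\vee n^{-1}$, and rounding up does not increase the logarithm.
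\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Put $\delta=\sqrt{D/n}$. We may assume $\delta\le1/4$. Take the $\delta$-cover from the definition of local dimension, and let $P_j$ be a point of it within $\delta$ of $P_\theta$. Split the sample into two parts of size at least $n/3$.

On the first part, run a Scheff\'e test for each pair of cover points. The winner is the point whose probability of the set where one density exceeds the other is closer to the empirical frequency. The sampling distribution is within $\eps+\delta$ of $P_j$. By Hoeffding's inequality, as in \cite[Lemma 6.1]{cgr16}, a point at distance $x>2(\eps+\delta)$ from $P_j$ beats it with probability at most $2\exp\{-n(x-2\eps-2\delta)^2/6\}$. Let $l_0=\lceil C(1+\eps/\delta+\sqrt{u/D})\rceil$. The probability that some point farther than $l_0\delta$ beats $P_j$ is at most
$$\sum_{l\ge l_0}2(l+2)^De^{-Dl^2/24}\le e^{-u}/2.$$
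Following \cite{birge}, let the pilot be a cover point that minimizes the largest distance to a point that beats it. Outside the event just bounded, this minimum is at most $l_0\delta$. The pilot is then within $l_0\delta$ of $P_j$, since otherwise $P_j$ would beat it from a greater distance.

Apply Lemma \ref{lem:online} to the second part, with the triples $(P_{j'},k\delta,\delta)$ for all cover points $P_{j'}$ and integers $0\le k\le3/(4\delta)$. Use the weight $\{l(l+1)^{D+1}(k+1)(k+2)\}^{-1}$, where $l\ge1$ is the least integer such that $P_{j'}$ is within $l\delta$ of the pilot. The weights sum to at most one. For $j'=j$ and $k=\lceil\eps/\delta\rceil$ we have $d_{k\delta}(P_j,P)\le\delta$ and
$$\log(1/w)\lesssim D\log(1+l_0)\lesssim D\log(2+\eps/\delta)+u.$$
Use the lemma with $u+\log2$, and note that $d_\eps(P_\theta,\hat P)\le d_{k\delta}(P_j,\hat P)+3\delta$.
\end{proof}

For Theorem \ref{thm:insert} we need a deviation inequality. Put $\psi(y)=(y-1/2)_+$. The contraction step in the next proof is that of Ledoux and Talagrand \cite[Theorem 4.12]{lt}.

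\begin{lemma}\label{lem:dev}
Let $X_1,\dots,X_k$ be i.i.d.\ from $P$, let $\cA$ be a finite family of sets, and let $a>0$. With $G$ ranging over the convex hull of the indicators of $\cA$, put
$$Z=\sup_G\sum_{i=1}^k\Big[P\{\psi(G)-aG\}-\psi(G(X_i))-aG(X_i)\Big].$$
Then $\E e^{aZ}\le|\cA|$.
\end{lemma}

\begin{proof}
By Jensen's inequality we may replace $P$ by evaluation at an independent copy $X_i'$. Exchanging $X_i$ and $X_i'$ at random leaves $G(X_i)+G(X_i')$ unchanged and multiplies $\psi(G(X_i'))-\psi(G(X_i))$ by a random sign $s_i$. Splitting the supremum and using the Cauchy--Schwarz inequality gives
$$\E e^{aZ}\le\E\exp\Big(2a\sup_G\sum_i\{s_i\psi(G(X_i))-aG(X_i)\}\Big).$$
We remove $\psi$ from one term at a time. Condition on everything except $s_i$, and write the sum as $H+s_i\psi(y)$ with $y=G(X_i)$. Let $(H,y)$ and $(H',y')$ be the maximizers for $s_i=1$ and $s_i=-1$. Put $m_\pm=(H\pm y)\vee(H'\pm y')$. Both $H+\psi(y)$ and $H'-\psi(y')$ are at most $m_+$. Their sum is at most $H+H'+|y-y'|\le m_++m_-$. Since $e^{2ax}$ is convex and increasing in $x$,
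$$e^{2a(H+\psi(y))}+e^{2a(H'-\psi(y'))}\le e^{2am_+}+e^{2am_-}.$$
So replacing $\psi(y)$ by $y$ does not decrease the expectation. After all replacements the sum is linear in $G$, and its supremum is attained at an indicator. Hence
$$\E e^{aZ}\le\sum_{A\in\cA}\E\prod_{i:X_i\in A}\{e^{-2a^2}\cosh(2a)\}\le|\cA|.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:insert}]
Work on a finite space. Let $\nu_1,\dots,\nu_J$ be the sub-probability measures obtained by multiplying the points of a minimal $\delta$-cover by $\delta,2\delta,\dots,\lfloor1/\delta\rfloor\delta$. Then $J\le\cM(\delta)/\delta$. Put
$$\eta=\delta+\sqrt{\{\log(4J)+u\}/n}.$$
We may assume $\eta\le1/40$ and $\alpha\ge\delta$, since otherwise the claim is trivial.

\emph{The estimator.} At each $x$, order the indices by the value of $\nu_j(x)$, breaking ties in a fixed way. Write $j\succ_xk$ if $j$ is strictly above $k$. Let $\cA_{j,K}$ consist of the sets
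$$A_{j,F}=\{x:j\succ_xk\text{ for all }k\in F\},\qquad F\subset\{1,\dots,J\},\quad|F|\le K.$$
Note that $A_{j,F}$ is empty if $j\in F$, and that $|\cA_{j,K}|\le(2J)^K$. Accept $j$ if
\begin{equation}\label{eq:accept}
\nu_j\{\psi(G)-K\eta G\}\le P_n\{\psi(G)+K\eta G\}+3\eta
\end{equation}
for all integers $1\le K\le1/\eta$ and all $G$ in the convex hull of the indicators of $\cA_{j,K}$. The estimator is a probability vector $q$ that minimizes the maximum of $\sum_x(\nu_j(x)-q(x))_+$ over the accepted $j$.

\emph{The true candidate is accepted.} Some $j$ has $\|\nu_j-\alpha P_\theta\|_1\le3\delta$. Apply Lemma \ref{lem:dev} to the clean points, with $\cA=\cA_{j,K}$ and $a=K\eta$. Then
$$\mathbb P(Z>n\eta)\le(2J)^Ke^{-Kn\eta^2}\le2^{-K}e^{-u}.$$
So with probability at least $1-e^{-u}$ we have $Z\le n\eta$ for every $K$. Inserted points contribute nonnegative terms to the right side of (\ref{eq:accept}). Replacing $\alpha P_\theta$ by $\nu_j$ costs at most $3\delta/2$, because $|\psi(G)-K\eta G|\le1/2$. Hence $j$ is accepted.

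It remains to show that the minimum defining $q$ is at most $130\eta$ for every data set, since then $\alpha\,d_\eps(P_\theta,\tilde P)\le130\eta+3\delta+1/n$. As in \cite{bkm,blanc}, we use the minimax theorem. It suffices to find, for each distribution $\pi$ on the accepted indices, a measure $q$ of mass at most one with
\begin{equation}\label{eq:goal}
\sum_j\pi_j\sum_x(\nu_j(x)-q(x))_+\le130\eta.
\end{equation}

\emph{Rearrangement.} Put $a_j(x)=\pi\{k:k\succ_xj\}$. For each $x$, the intervals $(a_j(x),a_j(x)+\pi_j]$ partition $(0,1]$. Let $f(t,x)=\nu_j(x)$ for $t$ in the $j$th interval, and put
$$\varphi(t)=\sum_xf(t,x),\qquad\Delta=\int_0^1(\varphi-1)_+ .$$
Both $f(\cdot,x)$ and $\varphi$ are nonincreasing step functions, and $\int_0^1\varphi\le1$. If $\varphi\le1$, take $q=f(0+,\cdot)$, and the left side of (\ref{eq:goal}) is zero. Otherwise there is $\lambda_0\in(0,1)$ with $\varphi(\lambda_0)>1\ge\varphi(\lambda_0+)$. Let $q$ be the convex combination of $f(\lambda_0,\cdot)$ and $f(\lambda_0+,\cdot)$ that has mass one. The left side of (\ref{eq:goal}) then equals $\int_0^{\lambda_0}(\varphi-1)=\Delta$.

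\emph{Bounding $\Delta$.} We may assume $\Delta\ge40\eta$. Set
$$\lambda=\lambda_0\vee40\eta,\quad K=\lceil1/\lambda\rceil,\quad\kappa=(1-2^{-1/K})/\lambda\le1,\quad g(t)=(1-\kappa t)^K,\quad h=\psi(g).$$
For $z\in[0,1]$, form a random set $F$ by $K$ independent trials. Each trial adds $k\ne j$ with probability $\kappa\pi_k$, adds $j$ with probability $\kappa z\pi_j$, and otherwise adds nothing. Then $\mathbb P(x\in A_{j,F})=g(a_j(x)+z\pi_j)$, so this function of $x$ is an admissible $G$ in (\ref{eq:accept}). Average (\ref{eq:accept}) over $j\sim\pi$ and uniform $z$. For every $x$, the variable $a_j(x)+z\pi_j$ is uniform on $(0,1]$. The data therefore drop out, and
$$\int_0^1(h-K\eta g)\varphi\le\int_0^1(h+K\eta g)+3\eta.$$
We have $K\le2/\lambda$, so $K\eta\le1/20$. Also $K(1-2^{-1/K})\ge1/2$, so $\int_0^1g\le1/(\kappa K)\le2\lambda$. Consequently
\begin{equation}\label{eq:up}
\int_0^1h(\varphi-1)\le K\eta\Big(\Delta+2\int_0^1g\Big)+3\eta\le\frac\Delta{20}+11\eta.
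\end{equation}
On the other hand, $g(\lambda)=1/2$, so $h$ vanishes beyond $\lambda$. By concavity of $\log g$, we have $g(t\lambda)\ge2^{-t}$ for $t\in[0,1]$. Hence $\lambda^{-1}\int_0^\lambda h\ge1/(2\log2)-1/2\ge1/5$. Since $h$ and $\varphi$ are both nonincreasing, Chebyshev's integral inequality gives
$$\int_0^1h(\varphi-1)\ge\frac1\lambda\int_0^\lambda h\cdot\int_0^\lambda(\varphi-1)\ge\frac{\Delta-40\eta}5 .$$
Together with (\ref{eq:up}), this yields $\Delta\le130\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that a random measure $\nu$ on a finite space has $\nu(x)=T_x$ with probability $\pi_x$, and $\nu(x)=B_x\le T_x$ otherwise. For $\lambda\in[0,1]$, the function $y\mapsto\E(\nu(x)-y)_++\lambda y$ is minimized at $B_x$ or $T_x$. Summing over $x$ shows that every probability vector $q$ satisfies
\begin{equation}\label{eq:dual}
\E\sum_x(\nu(x)-q(x))_+\ge\lambda\Big(\sum_xT_x-1\Big)-\sum_x(\lambda-\pi_x)_+(T_x-B_x).
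\end{equation}
We apply this to $\nu=\alpha P_\theta$ under a posterior distribution. The left side is then $\alpha\,\E d_\eps(P_\theta,q)$.

\medskip
\emph{Part (a).} We attach labels to a hypercube of dimension $Jd$. The labels reduce the local dimension to order $d$, and the contamination erases them. Put
$$d=\lfloor D/8\rfloor,\quad J=1\vee\lfloor\log_4(\eps\sqrt{n/d})\rfloor,\quad\gamma=\sqrt{\frac{Jd}{6n}},\quad\tau=\frac\eps\alpha\le\frac12,\quad m_j=\frac{\tau2^{-j}}{1-2^{-J}},$$
with $J=1$ if $\eps=0$. If $J\ge2$, then $\gamma\le\eps2^{-J}\le m_J$. In all cases $\gamma\le1/2$. The parameter has $J$ levels $\theta_j=(\sigma_j,\xi_j)\in\{\pm1\}\times\{\pm1\}^d$. For $j\le J$, $i\le d$, $I\subset\{1,\dots,d\}$ and $s=\pm1$, define
$$P_\theta(j,i,s)=(1-\tau)\frac{1+\gamma s\xi_{ji}}{2Jd},\qquad P_\theta(j,I,s)=m_j\frac{1+s\sigma_j\prod_{i\in I}\xi_{ji}}{2^{d+1}} .$$

We first bound the local dimension. If $J=1$ the model has at most $2^{d+1}\le2^D$ members. Let $J\ge2$. Parameters that differ at level $j$ are at distance at least $m_j/2$, since the sign $\sigma_j\prod_{i\in I}\xi_{ji}$ changes for at least half of the sets $I$. Parameters that agree before level $j$ are at distance at most $\gamma+2m_j\le3m_j$. We thus obtain a $\delta$-cover by choosing one parameter for each configuration of the levels with $3m_j>\delta$. Among these levels, cover points within $l\delta$ of each other can differ only where $m_j\le2l\delta$. There are at most $\log_2(12l)$ such levels, so the count is at most $(12l)^{d+1}\le(l+1)^{8d}$.

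Let $\eps Q$ give mass $\alpha m_j(1-s\sigma_j\prod_{i\in I}\xi_{ji})/2^{d+1}$ to $(j,I,s)$. The law of the data then does not depend on $\sigma$. Under the uniform prior, every label cell $x=(j,I,s)$ has posterior probability $\pi_x=1/2$. Flipping one $\xi_{ji}$ changes the law of the sample by at most $3n\gamma^2/(Jd)=1/2$ in Kullback--Leibler divergence, and so by at most $1/2$ in total variation. Hence $\E|\mathbb P(\xi_{ji}=1\mid\text{data})-1/2|\le1/4$. Finally, $\sum_xT_x=1+\alpha(1-\tau)\gamma$, and $T_x-B_x=\alpha(1-\tau)\gamma/(Jd)$ on the cells $(j,i,s)$. With $\lambda=1/2$, (\ref{eq:dual}) gives
$$\E d_\eps(P_\theta,\hat P)\ge(1-\tau)\gamma/4\ge\gamma/8.$$
Since $J\asymp\log(2+\eps\sqrt{n/D})$, this proves (a).

\medskip
\emph{Part (b).} Let $k=1/\alpha$ and $\gamma=\sqrt{kd/(6n)}$. For $j\le k$ and $\xi\in\{\pm1\}^d$, let $P_{j,\xi}$ give mass $(1+\gamma s\xi_i)/(2d)$ to $(j,i,s)$. The mixture $P=\alpha\sum_jP_{j,\xi_j}$ is an $\eps$-contamination of each of its components, and
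$$\alpha\sum_jd_\eps(P_{j,\xi_j},\hat P)=\TV(P,\hat P).$$
The last calculation in (a), with $\tau=0$ and $J=k$, shows that the Bayes risk for $\TV(P,\hat P)$ is at least $\gamma/4$.

\medskip
\emph{Part (c).} Put $\gamma=\frac17\sqrt{\log M/(\alpha^2n)}$, $\rho=\alpha(1-\gamma)$, $K=\lceil M^{1/4}\rceil$ and $m=\lfloor M/K\rfloor$. Let $\Theta$ consist of $K$ groups of $m$ elements. An observation is a subset $x$ of $\Theta$. Let $\mu$ include each element independently with probability $\rho$, and let $P_\theta=\mu(\cdot\mid\theta\in x)$.

Consider an auxiliary experiment. Form $S$ by choosing one uniform element from each group, and draw $\theta$ uniformly from $S$. Given $S$, and independently of $\theta$, draw i.i.d.\ subsets $Y_1,\dots,Y_n$ that include elements independently, with probability $\alpha(1+\gamma)$ on $S$ and $\rho$ elsewhere. Given $(S,Y)$, apply (\ref{eq:dual}) with $B_x=0$, $T_x=\alpha\mu(x)/\rho$, $\pi_x=|x\cap S|/K$ and $\lambda=\rho/2$. By Chernoff's bound,
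\begin{equation}\label{eq:aux}
\E d_\eps(P_\theta,\hat P(Y))\ge\frac\gamma2-\frac12\mu\{x:\pi_x<\rho/2\}\ge\frac\gamma2-e^{-\rho K/8}.
\end{equation}

An adversary can nearly reproduce this experiment. At least $\alpha n$ of the $Y_i$ contain $\theta$, except with probability $e^{-\alpha n\gamma^2/3}\le M^{-1/37}$. Let $X$ consist of the first $\alpha n$ of them. Given $\theta$ and this event, the law of $X$ differs from $P_\theta^{\alpha n}$ only through one uniformly placed biased coordinate in each of the other $K-1$ groups. Its $\chi^2$-divergence from $P_\theta^{\alpha n}$ is therefore
$$\Big(1+\frac{H-1}m\Big)^{K-1}-1,\qquad H=\Big(1+\frac{4\alpha^2\gamma^2}{\rho(1-\rho)}\Big)^{\alpha n}\le e^{11\alpha^2n\gamma^2}\le M^{1/4}.$$
This is $O(M^{-1/4})$. Hence, given $\theta$, we can couple $(X,Y)$ with a clean sample so that $X$ equals that sample except with probability $M^{-1/37}+O(M^{-1/8})$. The adversary draws $Y$ from this coupling given the clean sample. It presents $Y$ when the coupling succeeds and adds arbitrary points otherwise. We have $\gamma\gtrsim n^{-1/2}$, $\rho\ge1/(2n)$ and $M\ge n^C$. For large $C$, the coupling error and the last term of (\ref{eq:aux}) add up to at most $\gamma/4$. Thus $\mathcal R\ge\gamma/4$. \qed

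\subsection{Proofs in Sections \ref{sec:decision} and \ref{sec:app}}

\begin{proof}[Proof of Theorem \ref{thm:decision}]
Fix $P$. Every $\theta\in S_{\eps,b}(P)$ is compatible with data from $P$, and the law of the action is the same for all of them. So every rule has maximum risk at least $v(S_{\eps,b}(P))$.

Let $b'$ be the second argument of $V$ in the upper bound. For each of the finitely many values of $\hat P$, choose a randomized action that nearly attains $v(S_{\eps,b'}(\hat P))$. By Theorem \ref{thm:main}, the true $\theta$ lies in $S_{\eps,b'}(\hat P)$ with probability at least $1-e^{-u}$. This gives the upper bound.

For the last claim, Lemma \ref{lem:basic}(i) shows that each $\theta\in S_{\eps,b}(P)$ has a contamination (\ref{eq:huber}) within $\alpha b$ of $P$. Replacing $P$ by it changes the risk by at most $\alpha nb\bar L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
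We may restrict the actions to a closed ball of $L_2$ that contains $\Theta$. This ball is weakly compact, so by the minimax theorem $v(S)$ is the supremum of $\E_\pi\|f-\E_\pi f\|_2^2$ over finitely supported $\pi$ on $S$. Take such a $\pi$ on $S_{\eps,b}(P)$ and draw $K\ge2$ independent points from it. For some outcome $f_1,\dots,f_K$, the empirical variance is at least $1-1/K$ times the variance of $\pi$.

Put $\tau=\eps/\alpha$ and $t=\tau/(\tau+Kb)$. By Lemma \ref{lem:basic}(iv), $\int\max_kf_k\le1+\tau+Kb$. The densities $(1-t)f_1+tf_k$ belong to $\Theta$, and their maximum has integral at most $1+\tau=1/\alpha$. They therefore lie in some $S_{\eps,0}(P')$, which gives
$$V(\eps,b)\le\frac K{K-1}\Big(1+\frac{Kb}\tau\Big)^2V(\eps,0).$$
Apply Theorem \ref{thm:decision} with $u=n\rho_n^2$, so that the enlargement is $b\asymp\rho_n$. Take $K=\lceil\sqrt{\eps_n/\rho_n}\rceil$. The factor above tends to one. The pair $f_0$ and $(1-\eps)f_0+\eps f_1$, for fixed $f_0\ne f_1$ in $\Theta$, shows that $V(\eps,0)\gtrsim\eps^2$. So the term $\bar Le^{-u}$ is negligible.
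\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:list}]
By Theorem \ref{thm:main}, $\theta\in S=S_{\eps,1/4}(\hat P)$ with the stated probability. Suppose that $K=\lfloor2/\alpha\rfloor+1$ points of $S$ have pairwise overlaps $\int p_i\wedge p_j=1-\TV(P_i,P_j)$ below $\alpha/4$. Since $\max_ip_i\ge\sum_ip_i-\sum_{i<j}p_i\wedge p_j$, Lemma \ref{lem:basic}(iv) gives $3K/4\le1/\alpha+K/4$, which is false. So a maximal subset of $S$ with pairwise overlaps below $\alpha/4$ has at most $2/\alpha$ elements. It is the required list.

In the regression model, put $x=\|\Sigma^{1/2}(\hat\theta-\theta)\|$. For independent standard normal $Z,Z'$, conditioning on the design gives $\TV(P_{\hat\theta},P_\theta)=\mathbb P\{|Z'|\le x|Z|/(2\sigma)\}$. Hence
$$\alpha/4\le(2/\pi)\arctan(2\sigma/x)\le4\sigma/(\pi x),$$
and $x\le6\sigma/\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trusted}]
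The class is bounded in $L_2$, so $\TV(P_f,P_g)=2\Phi(\|f-g\|_2/2)-1\asymp\|f-g\|_2$ on it. We use the standard facts that $\log\cM(\delta)\lesssim\delta^{-1/\beta}$ and that the minimax rate for $k$ clean copies is $\rho_k$.

\emph{Upper bound.} The trusted sample alone gives $\rho_m$. By Theorem \ref{thm:main} with $u=n\rho_n^2$, the truth lies in $S=S_{\eps,C\rho_n}(\hat P)$ except with probability $e^{-u}\lesssim\rho_n$. By Lemma \ref{lem:basic}(iv) with two points, $S$ has diameter $O(\eps+\rho_n)$. This suffices if $\eps\le\rho_n$ or $\eps\sqrt m\le1$.

Otherwise let $K=\lceil e^\ell\rceil\lesssim\eps/\rho_n$. Suppose that $f_1,\dots,f_K\in S$ are $r$-separated in $L_2$, and put $h_k=f_k-f_1$. Lemma \ref{lem:basic}(iv), the inequality $e^x\ge1+x$ and Sudakov's minoration give
$$1+C\eps\ge\E\max_k\exp\Big(\int h_k\,dW-\frac{\|h_k\|_2^2}2\Big)\ge1+cr\sqrt{\log K}-C\eps^2.$$
Thus $r\lesssim\eps/\sqrt\ell$, and $S$ is covered by at most $K$ balls of radius $C\eps/\sqrt\ell$. Choose among their centers by least squares on the trusted sample. By the usual oracle inequality for a finite set, the squared risk is $O(\eps^2/\ell+\ell/m)$. This is $O(\eps^2/\ell)$ because $\ell\le2\eps\sqrt m$.

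\emph{Lower bound.} Taking $Q=P_f$ gives $\rho_{n+m}\asymp\rho_n$, so assume $\eps>\rho_n$. Put $r=c_1(\rho_m\wedge\eps/\sqrt\ell)$ for a small constant $c_1$. Let $k_0\asymp r^{-1/\beta}$ be the largest power of two with $rk_0^\beta\le B$. For any power of two $k\le k_0$, the class contains the functions
$$f_\xi=\frac r{\sqrt k}\sum_{i<k}\xi_i\psi_{\log_2k,\,i},\qquad\xi\in\{\pm1\}^k.$$
Let $\xi$ be uniform. It suffices to choose $k$ and the contamination so that the mutual information between $\xi$ and all the data is $O(c_1^2k)$. For small $c_1$, any estimator then gets at least a quarter of the signs wrong on average, so its risk is at least of order $r$. The trusted sample contributes at most $mr^2/2$ to the information, and $mr^2\lesssim c_1^2k_0$ because $r\le c_1\rho_m$.

Suppose first that $\ell=1+\eps\sqrt m$. Let $k$ be the largest power of two not exceeding $k_0\wedge\ell$. Then $mr^2\lesssim c_1^2k$, and
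$$\int\max_\xi p_{f_\xi}=\{2\Phi(r/\sqrt k)\}^k\le e^{r\sqrt k}\le e^{c_1\eps}\le1/\alpha.$$
By Lemma \ref{lem:basic}(iv), the contaminated sample can be given a law that does not depend on $\xi$.

Suppose next that $\ell=1+\log(\eps/\rho_n)$, and take $k=k_0$. Under $P_0$, the likelihood ratio $\Lambda=dP_{f_\xi}/dP_0$ has the law of $e^{rZ-r^2/2}$ with $Z$ standard normal. We have
$$\E(\alpha\Lambda-1+\eps/2)_+\le\E(\Lambda-1-\eps/2)_+\le Cr\le\eps/2.$$
So for some $t\in[1-\eps/2,1]$, the function $\alpha\Lambda\vee t$ is a probability density with respect to $P_0$. It defines an $\eps$-contamination of $P_{f_\xi}$. By the Cauchy--Schwarz inequality, its $\chi^2$-divergence from $P_0$ is at most
$$\E(\alpha\Lambda-t)_+^2\le\E\big[(\Lambda-1)^2\mathbb I\{\Lambda>1+\eps/2\}\big]\lesssim r^2e^{-\eps^2/(36r^2)}\le r^2(\rho_n/\eps)^{2+1/\beta}$$
for small $c_1$. Since $n\rho_n^{2+1/\beta}=1$, the contaminated sample contributes information of order at most $k_0(r/\eps)^{2+1/\beta}\le c_1^2k_0$.
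\end{proof}

\end{document}
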